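# A Short Proof of the Learnability of Lambek Grammars from Typed Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Dudau-Sofronie and Tellier that $h$-typed Lambek Grammars are identifiable in the limit from Typed Examples. It consists of one finiteness lemma and an explicit learner, and uses no theorem of learning theory.

**Key words:** Lambek Grammars, identification in the limit, Typed Examples, characteristic samples

## 1 Introduction

Whether a class of categorial grammars can be learned in Gold's model (9) depends on the calculus and on the data. Kanazawa (10) showed that strings suffice for AB-grammars with at most $k$ categories per word. For Lambek Grammars (LGs), strings do not suffice even with one category per word (8), although suitable proof structures then do (3).

Dudau-Sofronie, Tellier and Tommasi (7) studied an intermediate kind of data, in which each word of a sentence carries its semantic type. Dudau-Sofronie and Tellier (6) then established that LGs are learnable from these Typed Examples, provided that a word and a type together determine a category. Their argument is the only one we know for this theorem (we have not been able to consult the thesis (5)). It restricts attention to grammars without useless categories and extracts three numerical bounds from the data. It deduces that the compatible grammars form a finite, computable set up to renaming. Finally, it appeals to the theorem that finite elasticity implies learnability (15; 14).

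We keep one idea from (6): a category is no longer than its type, which leaves finitely many possibilities up to renaming. The simplification is to use this fact only to prove convergence, so that the learner never has to compute it. Useless categories, the estimation of bounds and the elasticity theorem all disappear. Removing elasticity also closes a gap, since the class as a whole has *infinite* elasticity (Section 3.3).

The other ideas we use have precedents as well. Viewing a lexicon as a function of word–type pairs is explicit in Delpeuch (4), who follows Béchet, Foret and Tellier (2). Our convergence argument exhibits a *characteristic sample* in the sense of Angluin (1). Such samples are known to suffice for learning (Kobayashi (11); see the survey (13)), and we prove directly what we need. Comparing hypotheses on a growing finite set of strings is a device of Kanazawa (10), also mentioned in (6).

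Section 2 fixes the definitions. The proof is in Section 3.1, and the rest of Section 3 comments on it.

## 2 Preliminaries

### 2.1 Categorial Grammars

**Definition 1 (Categories and Lambek Grammars)** *Let $\Sigma$ be a finite non-empty vocabulary, and let $\mathcal B=\{B_0,B_1,\dots\}$ be the set of basic categories, with $B_0=S$. The set $Cat(\mathcal B)$ consists of the terms built from $\mathcal B$ with the binary symbols $/$ and $\backslash$. An LG is a finite subset of $\Sigma\times Cat(\mathcal B)$, and $\mathcal{LG}$ is the set of all LGs.*

As in (6), $A$ is the argument and $B$ the result in both $/(A,B)$ and $\backslash(A,B)$. Derivability refers to the product-free Lambek calculus (12) with non-empty antecedents. Its axioms are $A\vdash A$ and its rules are

$$\frac{\Gamma,A\vdash B}{\Gamma\vdash /(A,B)}\qquad\qquad \frac{A,\Gamma\vdash B}{\Gamma\vdash \backslash(A,B)}$$

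$$\frac{\Gamma\vdash A\qquad \Delta,B,\Pi\vdash C}{\Delta,/(A,B),\Gamma,\Pi\vdash C}\qquad\qquad \frac{\Gamma\vdash A\qquad \Delta,B,\Pi\vdash C}{\Delta,\Gamma,\backslash(A,B),\Pi\vdash C}$$

We need only two properties, both visible in the rules.

- Derivability is decidable by backward search. A sequent is the conclusion of finitely many rule instances, and their premises have fewer slashes.
- Derivability is invariant under permutations of $\mathcal B$. A permutation and its inverse both map derivations to derivations.

### 2.2 Semantic Types

**Definition 2 (Types and Typing Functions)** *Let $\Theta$ be a finite set of basic types containing $t$, and let $Types(\Theta)$ be its closure under forming pairs $(u,v)$. A typing function is a map $h:Cat(\mathcal B)\to Types(\Theta)$ such that $h(S)=t$, no basic type is the image of two distinct categories, and*
$$h(/(A,B))=h(\backslash(A,B))=(h(A),h(B)).$$

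Categories and types are binary trees. The *length* $|X|$ of such a tree is its number of leaves.

**Definition 3 (Typed Language)** *The $h$-Typed Language of an LG $G$ is*
$$TL_h(G)=\{\langle a_1,h(A_1)\rangle\dots\langle a_r,h(A_r)\rangle \mid \langle a_i,A_i\rangle\in G \text{ for all } i,\text{ and } A_1,\dots,A_r\vdash S\}.$$
*Its elements are the $h$-Typed Examples of $G$. They belong to $\Lambda=(\Sigma\times Types(\Theta))^*$.*

### 2.3 Learnability

We work in the *grammar system* $\langle\mathcal{LG},\Lambda,TL_h\rangle$. The definition of a grammar system in (6) requires the relation $s\in TL_h(G)$ to be decidable.

This requirement amounts to $h$ being computable. If $h$ is computable, we decide the relation by trying the finitely many category assignments. Conversely, the grammar $\{\langle a,/(A,S)\rangle,\langle a,A\rangle\}$ generates $\langle a,(\tau,t)\rangle\langle a,\tau\rangle$ exactly when $\tau=h(A)$, so a search through the types finds $h(A)$.

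**Definition 4 (Learnability Criterion)** *A class $\mathcal C\subseteq\mathcal{LG}$ is learnable from $h$-Typed Examples if some computable function $\phi$ has the following property. For every $G\in\mathcal C$ and every sequence $s_0,s_1,\dots$ whose range is $TL_h(G)$, there is $G'\in\mathcal C$ such that $TL_h(G')=TL_h(G)$ and $\phi(s_0,\dots,s_n)=G'$ for all sufficiently large $n$.*

## 3 Learning Lambek Grammars from Typed Examples

### 3.1 Learnability Theorem

**Definition 5 ($h$-typed Lambek Grammars)** *An LG $G$ belongs to $\mathcal{LG}_{h\text{-}type}$ if, for each word $a$ and each type $\tau$, at most one category $A$ satisfies $\langle a,A\rangle\in G$ and $h(A)=\tau$.*

**Theorem 1 (Dudau-Sofronie and Tellier)** *In the grammar system $\langle\mathcal{LG},\Lambda,TL_h\rangle$, the class $\mathcal{LG}_{h\text{-}type}$ is learnable from $h$-Typed Examples.*

**Lemma 1** *Let $P\subseteq\Sigma\times Types(\Theta)$ be finite. As $G$ ranges over $\mathcal{LG}_{h\text{-}type}$, the set $TL_h(G)\cap P^*$ takes only finitely many values.*

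**Proof 1 (proof of the lemma)** Put $m=\sum_{\langle a,\tau\rangle\in P}|\tau|$. By Definition 5, a grammar $G\in\mathcal{LG}_{h\text{-}type}$ determines a partial function $g$ on $P$, which sends $\langle a,\tau\rangle$ to the category $A$ with $\langle a,A\rangle\in G$ and $h(A)=\tau$. By Definition 3,
$$TL_h(G)\cap P^*=\{p_1\dots p_r\in \mathrm{dom}(g)^*\mid g(p_1),\dots,g(p_r)\vdash S\}.\tag{$*$}$$

The tree $h(A)$ is obtained from $A$ by erasing the slash labels and replacing each leaf with a type, so $|A|\le|h(A)|$. Hence the values of $g$ have at most $m$ leaves altogether, and some permutation of $\mathcal B$ fixing $S$ moves all these leaves into $\{B_0,\dots,B_m\}$. Applying it to the values of $g$ does not change the right-hand side of $(*)$. The permutation need not respect $h$, which does not occur on that side.

Thus each set $TL_h(G)\cap P^*$ is determined by a partial function from $P$ to the categories of length at most $m$ over $\{B_0,\dots,B_m\}$. There are finitely many such functions. ∎

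**Proof 2 (proof of the theorem)** Since $h$ is computable, Definition 5 is a decidable condition. So we can effectively list $\mathcal{LG}_{h\text{-}type}$ as $G_0,G_1,\dots$, and $\Lambda$ as $x_0,x_1,\dots$. Write $L_i=TL_h(G_i)$.

On input $s_0,\dots,s_n$, call $G_i$ a *candidate* if $i\le n$ and $s_0,\dots,s_n\in L_i$. The learner is:

> **Output the first candidate that generates the fewest of $x_0,\dots,x_n$.**

If there is no candidate, output $G_0$. This takes finitely many membership tests, so the learner is computable.

Let $s_0,s_1,\dots$ enumerate a language $L$ of the class, and let $j$ be the least index with $L_j=L$. Since $G_j$ is finite, $L\subseteq P^*$ for some finite $P\subseteq\Sigma\times Types(\Theta)$. By Lemma 1 there are finitely many distinct sets $L_i\cap P^*$. For each of them that does not include $L$, choose an element of $L$ outside it.

Let $n\ge j$ be so large that all the chosen elements occur among $s_0,\dots,s_n$. They lie in $P^*$, so any $L_i$ that does not include $L$ misses one of them. Therefore *every candidate generates all of $L$*. As $G_j$ is a candidate and generates exactly $L$, no candidate generates fewer of $x_0,\dots,x_n$ than $G_j$.

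It remains to exclude ties with candidates $G_i$ where $i<j$. These satisfy $L_i\supsetneq L$, by the minimality of $j$. For large $n$, the list $x_0,\dots,x_n$ contains an element of $L_i\setminus L$ for each of the finitely many $i<j$ with $L_i\supsetneq L$. Every earlier candidate then generates strictly more of this list than $G_j$ does. Hence the output is $G_j$ for all sufficiently large $n$. ∎

### 3.2 Learning Strategy

The learner never computes $P$, $m$ or the chosen elements of $L$, which form the characteristic sample. Only their existence is used. Likewise, the renaming in Lemma 1 serves only to count languages, and the hypotheses themselves always belong to $\mathcal{LG}_{h\text{-}type}$.

The data eliminate the grammars that generate too little, and the count eliminates those that generate too much. Both tests matter even after all the word–type pairs have been seen.

**Example 1** *Let $\Theta=\{e,t\}$, and let $N$ and $M$ be distinct basic categories with $h(N)=h(M)=(e,t)$. Take*
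$$G=\{\langle rain,N\rangle,\ \langle prices,M\rangle,\ \langle falls,\backslash(N,S)\rangle,\ \langle fall,\backslash(M,S)\rangle\},$$
*and obtain $G'$ by replacing $M$ with $N$. Both grammars are $h$-typed and use the same word–type pairs. Since $TL_h(G)\subseteq TL_h(G')$, no example of $G$ refutes $G'$. But only $G'$ generates $\langle rain,(e,t)\rangle\langle fall,((e,t),t)\rangle$. Once this string occurs among $x_0,\dots,x_n$, the count favours $G$.*

The learner is enumerative, like the one suggested by the original proof, and we make no claim of efficiency.

### 3.3 Properties of the Class and Extensions

A class of languages has *infinite elasticity* if there are strings $w_0,w_1,\dots$ and languages $K_0,K_1,\dots$ in the class such that $w_n\notin K_n$ and $w_0,\dots,w_n\in K_{n+1}$ for all $n$. Otherwise it has *finite elasticity*.

**Proposition 1** *For every typing function $h$, the class $\{TL_h(G)\mid G\in\mathcal{LG}_{h\text{-}type}\}$ has infinite elasticity.*

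**Proof 3** Fix a word $a$. Put $C_0=S$, $C_{n+1}=/(C_n,S)$ and $\tau_n=h(C_n)$. These types are distinct because $|\tau_n|=n+1$. So $H_n=\{\langle a,C_i\rangle\mid i\le n\}$ is $h$-typed. Let $w_n=\langle a,\tau_{n+1}\rangle\langle a,\tau_n\rangle$. Since $C_{i+1},C_i\vdash S$ for every $i$, we have $w_0,\dots,w_n\in TL_h(H_{n+1})$. Since no category of $H_n$ has type $\tau_{n+1}$, we have $w_n\notin TL_h(H_n)$. ∎

The appeal to finite elasticity in (6) therefore cannot apply to the whole class. It would have to be made for each finite set of word–type pairs, and the resulting learners would have to be combined effectively. Proof 2 needs no such step.

The authors of (6) also announce an extension in which several categories of a word may share a type. The same proof gives it.

**Theorem 2** *Fix $k\ge1$. The class obtained by replacing "at most one" with "at most $k$" in Definition 5 is learnable from $h$-Typed Examples.*

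**Proof 4** In Proof 1, let $g(\langle a,\tau\rangle)$ be the set of categories $A$ with $\langle a,A\rangle\in G$ and $h(A)=\tau$. The condition in $(*)$ becomes: $A_1,\dots,A_r\vdash S$ for some choice of $A_i\in g(p_i)$. The categories involved have at most $km$ leaves altogether. After renaming, $g$ maps $P$ to subsets of the finite set of categories of length at most $m$ over $\{B_0,\dots,B_{km}\}$. So Lemma 1 holds for this class. Membership in the class is decidable, and Proof 2 applies unchanged. ∎

## 4 Conclusion

The learnability of $h$-typed LGs comes down to one fact: their Typed Languages have finitely many restrictions to any finite set of word–type pairs. After finitely many examples, every consistent grammar therefore generates the whole target language, and counting strings selects one that generates nothing more. Of the Lambek calculus, the argument uses only decidability and invariance under renaming.
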